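# A Short Proof that D-Separation Is Complete for Joint Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Magliacane, Claassen and Mooij showed that D-separation finds every conditional independence entailed by the assumptions of Joint Causal Inference (JCI). Their proof is a reduction to the completeness theorem of Geiger, Verma and Pearl. We give a direct proof that uses no earlier theorem. Given any open path, we let each variable store a list of random bits, and obtain the required dependence by flipping some of them. The path need not be minimal, the graph is not pruned, and no covariances or conditional independence axioms are used. The resulting model has exactly the prescribed deterministic relations. A small change to the construction proves the conjecture of the same authors that completeness extends to arbitrary deterministic relations among the regime and intervention variables.

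**Keywords:** Causal Inference, D-Separation, Completeness, Deterministic Relations, Faithfulness

## 1. Introduction

Constraint-based causal discovery relies on a graphical criterion that says which conditional independences a causal model must have. For directed acyclic graphs this is d-separation. When some variables are functions of others, further independences appear, and D-separation (Geiger et al., 1990; Spirtes et al., 2000) is designed to detect them.

Such functions are built into Joint Causal Inference (JCI) as formulated by Magliacane et al. (2017). There, several datasets are pooled, a regime variable records the origin of each data point, and intervention variables are computed from the regime. Their main theorem (Theorem 6 of that paper) states that D-separation is complete in this setting. It is the justification for the weakened faithfulness assumption on which their method rests. Its proof leaves the essential task, constructing a model in which a given independence fails, to the completeness theorem of Geiger et al. (1990).

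In this work we construct that model directly. We cut an open path at its colliders and give each piece a random bit. Each collider passes the sum modulo 2 of the two neighboring bits to all its descendants. The conditioning set then reveals whether the bits at the two ends of the path agree, but not their values, because flipping all the bits of the pieces leaves it unchanged.

The simplification is that a variable that receives several bits keeps them in separate coordinates. It then does not matter how the routes from the colliders to the conditioning set meet each other or the path. The classical arguments first have to eliminate these overlaps.

Section 4 contains the proof. The later sections use the same construction to (1) prove a conjecture of Magliacane et al. (2017) on more general deterministic relations, and (2) build one model that exhibits all the dependences at once.

## 2. Preliminaries

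We mostly keep the notation of Magliacane et al. (2017). Uppercase letters are variables, boldface letters are sets of variables, and $\oplus$ is addition modulo 2.

### 2.1 Graph terminology

Let $\mathcal G$ be a finite directed acyclic graph (DAG). If $U=V$ or there is a directed path from $U$ to $V$, then $U$ is an *ancestor* of $V$ and $V$ is a *descendant* of $U$. We write $\mathrm{PA}(V)$ for the parents of $V$ and $\mathrm{AN}(\boldsymbol W)$ for the ancestors of members of $\boldsymbol W$.

A *path* is a sequence of distinct nodes in which consecutive nodes are adjacent. An interior node of a path is a *collider* if both its neighbors on the path are its parents. All other nodes of the path, including its ends, are *non-colliders*. A path without colliders has a unique *source*, the node from which all its edges point away.

### 2.2 Deterministic relations and D-separation

A *deterministic relation* of a distribution is a pair $\langle\boldsymbol U,V\rangle$, with $V\notin\boldsymbol U$, such that $V$ is almost surely a function of $\boldsymbol U$ but of no proper subset of $\boldsymbol U$.

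**Assumption 1** *The set $\mathcal D$ consists of all deterministic relations of the distribution.*

Let $\mathrm{DET}(\boldsymbol W)$ consist of $\boldsymbol W$ and every $V$ such that $\langle\boldsymbol U,V\rangle\in\mathcal D$ for some $\boldsymbol U\subseteq\boldsymbol W$. Assumption 1 then says that, for all $V$ and $\boldsymbol U$,

$$V\text{ is a function of }\boldsymbol U\iff V\in\mathrm{DET}(\boldsymbol U).\tag{1}$$

**Definition 1** *A path is* D-open *given $\boldsymbol W$ if all its colliders are in $\mathrm{AN}(\boldsymbol W)$ and none of its non-colliders is in $\mathrm{DET}(\boldsymbol W)$. For disjoint $\boldsymbol X,\boldsymbol Y,\boldsymbol W$, we call $\boldsymbol X$ and $\boldsymbol Y$* D-connected *given $\boldsymbol W$ if such a path joins a member of $\boldsymbol X$ to a member of $\boldsymbol Y$. Otherwise they are* D-separated, *written $\boldsymbol X\perp_D\boldsymbol Y\mid\boldsymbol W$.*

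Replacing $\mathrm{DET}(\boldsymbol W)$ by $\boldsymbol W$ gives ordinary d-separation, written $\perp_d$. Conditional independence is written $\perp\!\!\!\perp$.

## 3. Related work

Magliacane et al. (2017) distinguish two cases. If the intervention variables do not determine the regime, they apply the theorem of Geiger et al. (1990) on DAGs in which some nodes are functions of their parents. Otherwise they show that the additional relation changes no D-separation. They do not check that a witnessing model can be chosen with the prescribed deterministic relations and no others. Our proof includes this check.

The classical completeness proofs have a graphical stage and a probabilistic stage, even without determinism. Geiger and Pearl (1988) choose an open path with the fewest colliders, together with shortest directed paths from its colliders to the conditioning set. Two rerouting arguments show that these paths form a singly connected subgraph. They then define a Gaussian distribution on it, verify its Markov property and evaluate a determinant. Meek (1995) also extracts a singly connected subgraph, and propagates dependence through it using weak transitivity. Boeken et al. (2026, Lemma 2) build on a corrected version of that argument. Our proof has no graphical stage, and its probabilistic stage is one symmetry.

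The classical arguments give Gaussian or binary witnesses, which ours does not. The JCI theorem places no such restriction on the state spaces. In general it could not: if the regime is binary, any two nonconstant intervention variables determine each other, which its assumptions forbid.

Several of our ingredients are known. Placing fair coins at sources and parities at colliders is a standard device, which to our knowledge goes back to the work of Geiger, Verma and Pearl; see Evans (2021) for a recent use of parity models. Zhang et al. (2026) characterize d-separation by comparing noise assignments that agree on the conditioning set, and our flip is a comparison of this kind. Section 5 adapts the realization of functional dependencies through closed sets due to Armstrong (1974). Section 6 uses the product construction of Geiger and Pearl (1988), who took the idea from database theory (Fagin, 1982). Our contribution is to use list-valued variables within the witness for a single path, both to avoid the graphical stage and to control the deterministic relations.

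## 4. Completeness of D-separation in Joint Causal Inference

A JCI model has a *regime variable* $R$ with finitely many values, *intervention variables* $\{I_i\}_{i\in\mathcal I}$ and *system variables* $\{X_j\}_{j\in\mathcal X}$, some of which may be hidden. The regime and intervention variables are called *dummy variables*.

**Assumption 2** *The variables follow an acyclic structural causal model (SCM)*

$$R=E_R,\qquad I_i=g_i(R)\quad(i\in\mathcal I),\qquad X_j=f_j\big(\mathrm{PA}(X_j),E_j\big)\quad(j\in\mathcal X),$$

*with mutually independent noise terms $E_R$, $(E_j)_{j\in\mathcal X}$, and with $R\notin\mathrm{PA}(X_j)$ for every $j$.*

In the graph $\mathcal G$ of this model, a dummy variable has at most one parent, and all its ancestors are dummy variables. Hence

$$\text{colliders and all their descendants are system variables.}\tag{2}$$

**Assumption 3** *The set $\mathcal D$ consists of the relations $\langle\{R\},I_i\rangle$ for $i\in\mathcal I$, and possibly the* optional relation *$\langle\{I_i\}_{i\in\mathcal I},R\rangle$.*

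A *$(\mathcal G,\mathcal D)$-model* is an SCM as in Assumption 2, with graph $\mathcal G$, that satisfies (1). An independence is *entailed* if it is true in every $(\mathcal G,\mathcal D)$-model. The following is Theorem 6 of Magliacane et al. (2017).

**Theorem 2** *Under Assumptions 1–3, every entailed conditional independence is a D-separation. That is, if $\boldsymbol X$ and $\boldsymbol Y$ are D-connected given $\boldsymbol W$, then $\boldsymbol X\not\perp\!\!\!\perp\boldsymbol Y\mid\boldsymbol W$ in some $(\mathcal G,\mathcal D)$-model.*

**Proof** Take any D-open path from $X\in\boldsymbol X$ to $Y\in\boldsymbol Y$, with colliders $C_1,\dots,C_k$ in this order ($k\ge0$). Deleting the colliders leaves nonempty segments $\pi_0,\dots,\pi_k$, none of which meets $\mathrm{DET}(\boldsymbol W)$.

Take independent fair bits $b_0,\dots,b_k$ and $u_V$, one for each variable $V$. The value of each variable $V\ne R$ is a list, which stores

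- (a) the bit $b_t$, if $V$ lies on $\pi_t$;
- (b) the sum $b_{t-1}\oplus b_t$, for every $t$ such that $V$ is a descendant of $C_t$;
- (c) its private bit $u_V$.

The regime $R$ stores everything that the intervention variables store. It also stores $u_R$, unless $\mathcal D$ contains the optional relation. (The finitely many lists can be relabeled as integers.)

*Step 1: this is an SCM with graph $\mathcal G$.* Put $E_R=R$. Each $I_i$ is a function of $R$. Let the noise of a system variable $V$ consist of $u_V$, together with $b_t$ if $V$ is the source of $\pi_t$. Every other entry of $V$ is copied from a parent, except that $C_t$ computes $b_{t-1}\oplus b_t$ from its two parents on the path. By (2), $R$ stores no sums. It stores $b_t$ only if $\pi_t$ contains a dummy variable, and then the source of $\pi_t$ is a dummy variable too. So the noise terms consist of disjoint sets of bits and are independent.

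*Step 2: its deterministic relations are exactly $\mathcal D$.* If $V\in\mathrm{DET}(\boldsymbol U)$, then $V$ is a function of $\boldsymbol U$ by the definition of $R$. If $V\notin\mathrm{DET}(\boldsymbol U)$, then $V$ stores a private bit that no member of $\boldsymbol U$ stores, so it is not a function of $\boldsymbol U$. This bit is $u_V$, unless $V=R$ and the optional relation is present, in which case it is $u_{I_i}$ for some $I_i\notin\boldsymbol U$.

*Step 3: $X$ and $Y$ are dependent given $\boldsymbol W$.* The variable $X$ stores $b_0$, and $Y$ stores $b_k$. (If an end node is $R$, its neighbor on the path is an intervention variable in the same segment.) No member of $\boldsymbol W$ stores a bit $b_t$ itself, since it would then equal or determine a node of $\pi_t$.

Flipping all of $b_0,\dots,b_k$ therefore leaves $\boldsymbol W$ unchanged, and it preserves probabilities. So $b_0$ is still a fair bit given any possible value $\boldsymbol w$ of $\boldsymbol W$. On the other hand, each $C_t$ has a descendant in $\boldsymbol W$, so $\boldsymbol w$ fixes every $b_{t-1}\oplus b_t$, and hence their sum $b_0\oplus b_k$. Given $\boldsymbol W=\boldsymbol w$, the fair bit $b_0$ is thus both a function of $X$ and a function of $Y$, so $X$ and $Y$ are dependent. ■

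### 4.1 An example with overlapping paths

Consider the graph formed by the path $I_1\to X_1\leftarrow X_2\to X_3\leftarrow X_4$ and the edges $R\to I_1$, $X_1\to X_4$ and $X_3\to X_5$. The path is D-open given $\{X_5\}$. The only directed route from the collider $X_1$ to $X_5$ passes through the end node $X_4$ and the other collider $X_3$, so the classical argument would first replace the path. We can use it as it is. Apart from private bits, the variables store the following.

| Variable | Entries |
|---|---|
| $R,\ I_1$ | $b_0$ |
| $X_1$ | $b_0\oplus b_1$ |
| $X_2$ | $b_1$ |
| $X_4$ | $b_2,\ \ b_0\oplus b_1$ |
| $X_3,\ X_5$ | $b_0\oplus b_1,\ \ b_1\oplus b_2$ |

Observing $X_5$ reveals $b_0\oplus b_2$ and says nothing about $b_0$. Hence $I_1\not\perp\!\!\!\perp X_4\mid X_5$.

### 4.2 The classical completeness theorems by the same construction

The construction also proves the result of Geiger et al. (1990) on which the original proof relies. When no node is marked, the next statement is the completeness of d-separation.

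**Proposition 3** *Mark some nodes of an arbitrary DAG. Let $\boldsymbol F$ be the smallest set that contains $\boldsymbol W$ and every marked node whose parents all lie in $\boldsymbol F$. Suppose that a path from $X$ to $Y$ has all its colliders in $\mathrm{AN}(\boldsymbol W)$ and no non-collider in $\boldsymbol F$. Then $X\not\perp\!\!\!\perp Y\mid\boldsymbol W$ in some SCM on this DAG whose marked nodes have no noise.*

**Proof** Apply rules (a) and (b) to all nodes. For each $t$, start at the source of $\pi_t$ and, while the current node is marked, move to a parent outside $\boldsymbol F$. One exists by the definition of $\boldsymbol F$. By acyclicity this ends at an unmarked node. Put $b_t$ in the noise of that node, and let all visited nodes store $b_t$. Every other entry is computed from parents, and no member of $\boldsymbol W$ stores a bit $b_t$ itself. The flip in Step 3 gives the dependence. ■

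## 5. Extending the proof to arbitrary relations among dummy variables

Assumption 3 excludes natural designs, such as one in which exactly one of two drugs is given in each experiment. After their Theorem 6, Magliacane et al. (2017) conjecture that completeness remains true under the following weaker assumption.

**Assumption 3′** *The set $\mathcal D$ is the set of deterministic relations of some SCM as in Assumption 2, and these relations involve only dummy variables.*

Let $\boldsymbol K$ be the set of dummy variables. Then $\mathrm{DET}(\{R\})=\boldsymbol K$, and since functions can be composed,

$$\boldsymbol U\subseteq\mathrm{DET}(\boldsymbol Z)\implies\mathrm{DET}(\boldsymbol U)\subseteq\mathrm{DET}(\boldsymbol Z).\tag{3}$$

**Theorem 4** *Theorem 2 remains true with Assumption 3′ in place of Assumption 3.*

**Proof** Define the system variables by rules (a)–(c). Take a further independent fair bit $v_{\boldsymbol Z}$ for every set $\boldsymbol Z$ of variables, and define the dummy variables by two rules:

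- each $v_{\boldsymbol Z}$ is stored by all dummy variables outside $\mathrm{DET}(\boldsymbol Z)$;
- each $b_t$ whose segment meets $\boldsymbol K$ is stored by all dummy variables outside $\mathrm{DET}(\boldsymbol W)$.

We check (1). Suppose $V\notin\mathrm{DET}(\boldsymbol U)$. Then $V$ stores $u_V$ if it is a system variable, and $v_{\boldsymbol U}$ if it is a dummy variable. That bit occurs in no member of $\boldsymbol U$, so $V$ is not a function of $\boldsymbol U$.

Suppose instead that $V\in\mathrm{DET}(\boldsymbol U)\setminus\boldsymbol U$. Then $V$ is a dummy variable in $\mathrm{DET}(\boldsymbol U\cap\boldsymbol K)$. Each bit of $V$ is stored by all of $\boldsymbol K\setminus\mathrm{DET}(\boldsymbol Z)$, for some $\boldsymbol Z$ with $V\notin\mathrm{DET}(\boldsymbol Z)$. By (3), $\boldsymbol U\cap\boldsymbol K\not\subseteq\mathrm{DET}(\boldsymbol Z)$, so a member of $\boldsymbol U$ stores that bit too. Hence $V$ is a function of $\boldsymbol U$.

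In particular, each $I_i$ is a function of $R$. Since $R$ stores $b_t$ only if $\pi_t$ meets $\boldsymbol K$, Step 1 applies unchanged. Every node of $\pi_t$ stores $b_t$ and no member of $\boldsymbol W$ does, so the flip in Step 3 gives the dependence. ■

## 6. A single D-faithful model

Outside their numbered assumptions, Magliacane et al. (2017) also require each regime distribution $\mathcal P_r=p\big((X_j)_{j\in\mathcal X}\mid R=r\big)$ to be Markov and faithful to the subgraph $\mathcal G_{\mathcal X}$ on the system variables. This means that its independences are exactly the d-separations of $\mathcal G_{\mathcal X}$. We show that this requirement entails no further independences.

In this section only, we use the global Markov property: in an acyclic SCM with independent noise terms, d-separation implies conditional independence (Lauritzen et al., 1990). It first gives the known soundness of D-separation (Spirtes et al., 2000) in our setting.

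**Lemma 5** *Under Assumptions 1, 2 and 3′, let $\boldsymbol X,\boldsymbol Y,\boldsymbol W$ be disjoint and $\boldsymbol Z=\mathrm{DET}(\boldsymbol W)$. Then*

$$\boldsymbol X\perp_D\boldsymbol Y\mid\boldsymbol W\iff(\boldsymbol X\setminus\boldsymbol Z)\perp_d(\boldsymbol Y\setminus\boldsymbol Z)\mid\boldsymbol Z,$$

*and either statement implies $\boldsymbol X\perp\!\!\!\perp\boldsymbol Y\mid\boldsymbol W$.*

**Proof** A path with an end in $\boldsymbol Z$ is not D-open. For other paths, the two criteria put the same condition on non-colliders. They also agree on colliders, by (2) and $\boldsymbol Z\setminus\boldsymbol W\subseteq\boldsymbol K$. The independence follows from the global Markov property, since $\boldsymbol Z$ contains $\boldsymbol W$ and is a function of it. ■

For JCI graphs, this also gives the conversion rule in Theorem 10 of Magliacane et al. (2017), without a faithfulness assumption.

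**Corollary 6** *Under Assumptions 1, 2 and 3′, there is a $(\mathcal G,\mathcal D)$-model whose conditional independences are exactly the D-separations, and in which every $\mathcal P_r$ is Markov and faithful to $\mathcal G_{\mathcal X}$.*

**Proof** Take the model constructed above for each D-connected triple $(\boldsymbol X,\boldsymbol Y,\boldsymbol W)$, using independent bits for different triples. (If there is no such triple, take one model with the bits $b_t$ omitted.) Let each variable and each noise term be the tuple of its versions in these factors. This is an SCM as in Assumption 2. Its support is the product of the supports, so $V$ is a function of $\boldsymbol U$ exactly when this is so in every factor. Thus (1) is preserved.

Conditioning on $\boldsymbol W=\boldsymbol w$ conditions each factor on its own component of $\boldsymbol w$. By Step 3, D-connected sets are therefore dependent given every possible $\boldsymbol w$. D-separated sets are conditionally independent by Lemma 5.

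Substituting $R=r$ gives an SCM on $\mathcal G_{\mathcal X}$ with distribution $\mathcal P_r$, so $\mathcal P_r$ is Markov. A path of $\mathcal G_{\mathcal X}$ that d-connects its ends given a set $\boldsymbol W$ of system variables is D-open in $\mathcal G$ given $\boldsymbol W\cup\{R\}$. Its ends are then dependent given every possible $(\boldsymbol w,r)$, so $\mathcal P_r$ is faithful. ■

Under Assumption 3, no edge of this model is redundant. Each edge $U\to V$ is a D-open path given $\mathrm{PA}(V)\setminus\{U\}$, so the equation for $V$ cannot be written without $U$.

## 7. Conclusions and discussion

We proved the completeness of D-separation in JCI with one explicit model and one symmetry. The same construction gives the classical completeness theorems for unrestricted state spaces, covers arbitrary deterministic relations among dummy variables, and shows that D-faithful models exist. We make no claim about arbitrary deterministic relations that involve system variables.

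Completeness is a statement about $\mathcal G$ and $\mathcal D$, with the functions and noise distributions free to vary. Magliacane et al. (2017, footnote 2) note that particular regime probabilities can create additional independences. Fixing only the functions $g_i$ can do so as well. Let $(I_1,I_2,I_3)$ take the values $(0,0,0)$, $(0,1,0)$, $(0,0,1)$ and $(1,0,1)$ in four regimes. This design satisfies Assumption 3, and $I_1\leftarrow R\to I_2$ is D-open given $I_3$. Yet each value of $I_3$ makes one of $I_1,I_2$ constant, so $I_1\perp\!\!\!\perp I_2\mid I_3$ for all regime probabilities. A criterion that is complete for a fixed design must therefore use more information than $\mathcal G$ and $\mathcal D$.

## References

William W. Armstrong. Dependency structures of data base relationships. In *Proceedings of IFIP Congress 74*, pages 580–583, 1974.

Philip Boeken, Patrick Forré, and Joris M. Mooij. Are Bayesian networks typically faithful? *arXiv:2410.16004*, version of September 2026.

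Robin J. Evans. Dependency in DAG models with hidden variables. *arXiv:2106.07523*, 2021.

Ronald Fagin. Horn clauses and database dependencies. *Journal of the ACM*, 29(4):952–985, 1982.

Dan Geiger and Judea Pearl. On the logic of causal models. In *Proceedings of the Fourth Workshop on Uncertainty in Artificial Intelligence*, 1988. arXiv:1304.2355.

Dan Geiger, Thomas Verma, and Judea Pearl. Identifying independence in Bayesian networks. *Networks*, 20(5):507–534, 1990.

Steffen L. Lauritzen, A. Philip Dawid, Birgitte N. Larsen, and Hanns-Georg Leimer. Independence properties of directed Markov fields. *Networks*, 20(5):491–505, 1990.

Sara Magliacane, Tom Claassen, and Joris M. Mooij. Joint causal inference from observational and experimental datasets. Preprint, 2017. Early version of arXiv:1611.10351.

Christopher Meek. Strong completeness and faithfulness in Bayesian networks. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, 1995. arXiv:1302.4973.

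Peter Spirtes, Clark Glymour, and Richard Scheines. *Causation, Prediction, and Search*. MIT Press, 2nd edition, 2000.

Anna Zhang, Qinglan Luo, London Bielicke, Eunice Jun, and Adam Chlipala. Causality and semantic separation. *Proceedings of the ACM on Programming Languages*, 10(PLDI), Article 196, 2026. arXiv:2604.22041.
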